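# Theory Discovery from Data with a Prescribed Quantifier Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the truth can be reliably discovered from evidence of a given logical form? The AE hierarchy theorem of Kelly and Glymour, and its later sharpenings, answer this question by counting quantifier alternations. We answer it for arbitrary sets of quantifier prefixes, with arbitrary bounds on the number of free variables, in both data and hypotheses. If the vocabulary has a symbol with two or more arguments and the data include the quantifier-free facts, then discovery without background knowledge is possible exactly when the prefixes pass a subword test. When they fail it, one hypothesis and two worlds defeat every theorist. We also determine the exact worst-case Borel complexity of the unsolvable problems. Finally, we show that the test is incorrect for every monadic vocabulary, so the assumption about vocabulary cannot be weakened.

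## 1. Introduction: Reliability and the Form of the Evidence

A reliable theorist arrives at the truth whichever world is actual and however the evidence is ordered. Whether there is such a theorist depends on what the evidence can say. Reports about particular objects will eventually expose a false universal law. They need never expose the false claim that every object has a successor. To refute that claim one needs a quantified datum, saying of some object that nothing succeeds it.

Kelly and Glymour [10] began the systematic study of such data. Their AE hierarchy theorem says that Π_n data suffice to discover the Π_{n+1} theory of an arbitrary countable world, and that in a rich language they do not suffice for the Π_{n+3} theory. They left the Π_{n+2} case open.

That case has long been settled. Osherson, Stob and Weinstein [11] showed that a sentence is decidable in the limit from quantifier-free data, over the models of a theory, just in case the theory makes it equivalent to both a Σ_2 and a Π_2 sentence. On naming each Π_n formula by a new predicate, it follows that Π_n data decide just the sentences that are both Σ_{n+2} and Π_{n+2}. Kelly [9, Chapter 12] develops the connection between alternation and inductive difficulty for other criteria of success. Andrews et al. [1], extending work of Keisler and Wadge, relate the alternation complexity of theories to Borel complexity. There are also characterizations by infinitary sentences [2], [3].

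These results classify formulas by their blocks of quantifiers. They do not count the quantifiers in a block, or the individuals that a quantified datum mentions.

## 2. Induction from Data with a Prescribed Prefix

Both counts matter to a source of evidence. A teacher who can certify that an object has no further parts may be unable to certify that no three of its parts form a certain configuration. A textbook may state closed laws while saying nothing quantified about any particular object. Kelly and Glymour point out that their upper bound does not survive such restrictions. For closed universal data they construct one restricted problem in which the data help [10, Section 7].

We treat all these restrictions together. Suppose the evidence covers the formulas with prefix p and k free variables. Then one datum can verify a sentence with prefix ∃^k p, and one datum can refute a sentence with the dual prefix. Our main result, the *AE prefix theorem*, says that no other prefix can be mastered, apart from those obtained from these by deleting quantifiers. This remains so even when infinitely many forms of evidence are pooled. We derive the theorem from an exact calculation at every finite level of the Borel hierarchy.

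The closest work on individual prefixes concerns definability. Keisler and Walkoe [8] separated distinct prefixes of equal length, Grädel and McColm [4] and He [5] proved hierarchy theorems for patterns of nested quantifiers, and Rosen [13] proved that the prefix hierarchy is strict over one binary relation. We take from this literature the idea of a game that tracks progress through a prefix. The case t = 0 of our Lemma 4 yields Rosen's separation again, and we claim no novelty for that.

A separation of prefixes is not yet a bound on induction, since a theorist can combine unboundedly many data and can learn from their absence. Moreover, evidence with few free variables is not closed under subformulas, so the reduction to alternation counting described above is unavailable. Our new ingredient is a pair of worlds in which one number measures both the quantifiers a formula has used and the free variables it was given.

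## 3. Formal Preliminaries

### 3.1. Languages

Let L be a countable first-order language, with or without identity. Predicates have positive arity, and we assume there is at least one, possibly identity. L is *polyadic* if some non-logical predicate or function symbol has arity at least two. Otherwise it is *monadic*.

A *prefix* is a finite word in ∀ and ∃. Its *blocks* are its maximal runs of one letter. We write p ⪯ q if p results from q by deleting zero or more letters. The *dual* p° results from p by interchanging ∀ and ∃. For r ≥ 1, a *Σ_r word* is a concatenation of r possibly empty runs, alternately of ∃ and of ∀, starting with ∃. A *Π_r word* is the dual of a Σ_r word. Define

> L[k,p] = the set of prenex formulas with at most k free variables whose prefix is ⪯ p.

A *prefix class* is any union of such sets. Notice that a prefix class containing a formula with prefix p and exactly k free variables includes all of L[k,p]. An *evidence class* is a prefix class containing every quantifier-free formula. It need not be closed under negation. Throughout, E is an evidence class and H is a prefix class of hypotheses.

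The classes Π_n and Σ_n of [10] are evidence classes up to logical equivalence. Closing under equivalence affects nothing below, since an enumeration of the data in either form can be rewritten, as it arrives, into an enumeration in the other.

### 3.2. Worlds and Data

A *world* is a countable L-structure. An *environment* for a world M is an ω-sequence whose range is {φ ∈ E : M ⊨ φ[γ]}, for some assignment γ of the variables *onto* M. The first n entries of an environment e form the sequence e|n.

### 3.3. Theorists and Identification

A *theorist* θ is an arbitrary function from finite data sequences to decidable sets of hypotheses. Free variables in hypotheses are read universally. Following [10], for a collection K of worlds we define:

> AE(E,H,K) holds iff there is a θ such that for each M ∈ K, each environment e for M and each s ∈ H, for all but finitely many n, θ(e|n) entails s just in case s is true in M.

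We omit K when it contains all worlds. A sentence is *decidable in the limit over K* if some function from finite data sequences to truth values stabilizes to its truth value on every environment for every world in K.

### 3.4. Degrees of Difficulty

Give E^ω the product of the discrete topologies. A sentence s is *Σ⁰_r over K* if there is a Σ⁰_r set S ⊆ E^ω such that, for each M ∈ K and each environment e for M, we have e ∈ S iff M ⊨ s. The definition for Π⁰_r is parallel. In the terminology of [9], Σ⁰_1 is verifiability with certainty, Π⁰_1 is refutability with certainty, and Σ⁰_2 and Π⁰_2 are verifiability and refutability in the limit.

### 3.5. Reducts

Cut a prefix q into two possibly empty pieces, q = uv, and let i be the length of u.

- If L[i,v] ⊆ E, then the word u∃ is an *E-reduct* of q.
- If L[i,v°] ⊆ E, then the word u∀ is an *E-reduct* of q.

The evidence evaluates the quantifiers in v, and the added letter stands for a search through the data. Since E contains the quantifier-free formulas, q∃ and q∀ are always reducts.

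## 4. Basic Relations

The following facts are standard. The first is due to Osherson and Weinstein [12].

**L1.** AE(E,H,K) iff the universal closure of each member of H is decidable in the limit over K.

**L2.** A sentence that is Σ⁰_1 or Π⁰_1 over K is decidable in the limit with at most one mind change. A sentence decidable in the limit over K is both Σ⁰_2 and Π⁰_2 over K.

**L3.** If a randomized method stabilizes to the truth value of s with probability greater than 1/2 on each environment for each world in K, then s is decidable in the limit over K.

*Proof:* For L1, a successful theorist supplies verdicts through what its conjectures entail. Conversely, enumerate the closed hypotheses and run a method for each. At stage n, find the greatest j ≤ n such that the first j verdicts are all correct in some structure. Conjecture the hypotheses among these j that are judged true. For fixed i, the first i verdicts are eventually correct, and from then on j ≥ i. The conjecture then contains the ith hypothesis if it is true, and has a model falsifying it if it is false.

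For L2, given an open set, change the verdict when the data guarantee membership in it. For the second claim, the sequences on which a method stabilizes to a given value form a Σ⁰_2 set. For L3, the verdict at every sufficiently late stage is correct with probability greater than 1/2, so one may output the likelier verdict. □

## 5. A Back-and-Forth Condition for Unsolvability

Our negative results use a version of the Osherson-Weinstein condition [12] that reaches all finite Borel levels. Its proof adapts Vaught's category method [14]; compare [2].

Let g and h be finite assignments into worlds M and N, with the same domain.

- (M,g) ≤_0 (N,h) iff each φ ∈ E with free variables in this domain that g satisfies in M is satisfied by h in N.
- For r ≥ 1, (M,g) ≤_r (N,h) iff for each finite g′ ⊇ g there is h′ ⊇ h such that (M,g′) ≤_0 (N,h′) and, if r > 1, also (N,h′) ≤_{r−1} (M,g′).

**Lemma 1:** Let r ≥ 1 and (M,∅) ≤_r (N,∅). Then each Σ⁰_r set containing all environments for M contains an environment for N.

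*Proof:* Let X_M be the set of pairs (γ,e) in which γ is an assignment onto M and e enumerates its data. This is a G_δ subset of a countable product of countable discrete spaces, so it is Polish. Suppose g is a finite assignment, and σ is a finite sequence from E whose free variables lie in the domain of g and which g satisfies. Let U_M(g,σ) be the set of pairs in X_M extending (g,σ). These sets are nonempty and form a base. We identify S ⊆ E^ω with its preimage under the continuous map (γ,e) ↦ e. We use the Baire category theorem and the Baire property of Borel sets [7].

We show the following by induction on r, for all M and N.

> Suppose (M,g) ≤_r (N,h), and both U_M(g,σ) and U_N(h,σ) are defined. If a Σ⁰_r set S is nonmeager in the first, it is nonmeager in the second.

If r = 1, choose extensions g′ and σ′ such that U_M(g′,σ′) is defined and every continuation of σ′ lies in S. Choose h′ by the definition of ≤_1. Then U_N(h′,σ′) is defined, and is a nonempty open subset of both S and U_N(h,σ).

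If r > 1, then S is a countable union of Π⁰_{r−1} sets. One of them, say P, is comeager in some U_M(g′,σ′) with g′ ⊇ g and σ′ ⊇ σ. Choose h′ by the definition of ≤_r, so that U_N(h′,σ′) is defined. If the complement of P were nonmeager there, the induction hypothesis would make it nonmeager in U_M(g′,σ′). So P is comeager in U_N(h′,σ′), as required.

The lemma is the case of empty g, h and σ. □

## 6. Prescribed Data and No Background Knowledge: The AE Prefix Theorem

We begin with the upper bound, which is easy and holds in every language.

**Theorem 1:** If q has an E-reduct that is a Σ_r [Π_r] word, then every sentence in L[0,q] is Σ⁰_r [Π⁰_r] over all worlds.

*Proof of Theorem 1:* Let the reduct arise from the cut q = uv, with u = Q_1…Q_i. After adding vacuous quantifiers, the sentence has the form Q_1x_1…Q_ix_i ψ(x_1,…,x_i), where ψ has prefix v. Suppose the reduct is u∃. Each instance ψ(y_1,…,y_i), with bound variables suitably renamed, belongs to E. Every individual is named by a variable. So for any environment e, the sentence is true iff

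> Q_1y_1 … Q_iy_i ∃n [the nth entry of e is ψ(y_1,…,y_i)],

where the y's range over variables. If the reduct is u∀, say instead that for all n the nth entry differs from the prenex negation of ψ(y_1,…,y_i). In either case a clopen condition is quantified over countable sets in the pattern of the reduct. □

In a polyadic language this bound is always attained, and the example does not depend on the evidence class.

**Theorem 2:** Let L be polyadic and let q be a nonempty prefix. There are a sentence s_q with prefix q, a world A in which it is true, and a world B in which it is false, with the following property. For every evidence class E and every r ≥ 1, if s_q is Σ⁰_r [Π⁰_r] over {A,B}, then q has an E-reduct that is a Σ_r [Π_r] word.

The sentence describes a game in which two players, moving in the order q, build a linearly ordered set in a directed graph. A player who cannot move loses. We give each position a hidden label naming its winner, and take A and B to be generic labelled graphs with different winners at the empty position. When finite parts of the two worlds are compared, the labels disagree only on positions of size at most some t. A quantifier can raise t only if it is the next letter of q. A datum with k free variables starts with no position of size greater than k.

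*Proof of Theorem 2:* Write q = Q_1…Q_m. Let q_{≤t} consist of the first t letters and q_{>t} of the rest. Put w_j = 1 if Q_j = ∃, and w_j = 0 otherwise. Let b(j) be the number of letters preceding the block that contains Q_j.

A *graph* is a set with an arbitrary binary relation R. A *chain* is a subset of size at most m, possibly empty, on which R is a reflexive linear order. If C is a chain of size j ≥ 1, its first b(j) elements form its *base*, and the others form its *tail*. A *parent* of C is obtained by deleting one element of the tail. The top element is always in the tail. Also:

> (∗) If C has size j ≥ 2 and Q_{j−1} = Q_j, then each parent of C has the same base as C.

A *labelling* gives each chain a value λ(C) ∈ {0,1}, subject to two rules.

- **(a)** If C has size j ≥ 1 and λ(C) = w_j, then every parent of C has label w_j.
- **(b)** Every chain of size m has label w_m.

Fix ε ∈ {0,1}, and consider the finite labelled graphs with λ(∅) = ε. They can be regarded as structures in a finite relational signature, and they are closed under substructures. Two of them can be amalgamated over a common part by adding no edges, since every chain of the union then lies in one of the two. By Fraïssé's theorem [6, Section 7.1], there is a countable labelled graph G_ε, with λ(∅) = ε, that has the following *extension property*:

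> If X is a finite labelled subgraph of G_ε, then every finite labelled graph extending X embeds in G_ε over X.

We turn G_1 into the world A, and G_0 into the world B. Add two points o and o′ that lie on no edges or loops. Then use the first of the following cases that applies.

1. L has a non-logical predicate P of arity at least two. Let P(x,y,…) hold iff R(x,y).
2. L has a function symbol F of arity at least two and a unary predicate U. Let F(x,y,…) be o′ if R(x,y), and o otherwise. Let U = {o′}.
3. L has such an F and identity. Interpret F as in case 2.

All other non-logical predicates are empty. All other function symbols and constants take the value o. The labels are not part of the worlds.

In each case one quantifier-free formula defines R in both worlds. With surplus arguments suppressed, it is respectively

> P(x,y),  U(F(x,y)),  F(x,y) ≠ F(F(x,x),F(x,x)).

An isomorphism between induced subgraphs of G_1 and G_0 will always be understood to fix o and o′. It is then an isomorphism between L-substructures of A and B.

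Let χ_j(x_1,…,x_j) be the conjunction of R(x_i,x_l) for i ≤ l and ¬R(x_i,x_l) for i > l. It says that x_1,…,x_j list a chain in increasing order. Let ψ_m be the truth value w_m, and define downward

> ψ_{j−1} = ∃x_j(χ_j & ψ_j) if Q_j = ∃,
>
> ψ_{j−1} = ∀x_j(χ_j → ψ_j) if Q_j = ∀.

Eliminating the truth constant and moving the quantifiers of ψ_0 to the front gives a sentence with prefix q. This is s_q. Four lemmas remain.

**Lemma 2:** In either world, the increasing list of a chain C of size j satisfies ψ_j iff λ(C) = 1. In particular, s_q is true in A and false in B.

*Proof of lemma:* We use downward induction, starting from (b). For the step it suffices to show that a chain D of size j−1 has label w_j iff some chain obtained by adding a new top element to D has label w_j. The implication from right to left is (a).

Suppose λ(D) = w_j, and let D_0 consist of the first b(j) elements of D. By (a) and (∗), every chain between D_0 and D has label w_j. Form an abstract linear order Y by putting a new point on top of D. Give a new chain C of size l the label w_j if C ⊇ D_0, and the label 1−w_l otherwise.

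Rule (a) is vacuous for new chains of the second kind. A new chain of the first kind has b(j) < l ≤ j, so w_l = w_j and its base is D_0. Its parents include D_0 and therefore have label w_j. The only possible chain of size m is Y itself, when j = m, so (b) holds. The extension property embeds Y over D. □

For 0 ≤ t < m, a *t-match* is an isomorphism f from a finite induced subgraph of G_1 onto one of G_0 such that, for each chain C in its domain,

> λ(C) ≥ λ(fC), with equality if C has more than t elements.

The empty map is a 0-match. A t-match is also a t′-match whenever t ≤ t′ < m. Its restriction to at most k points is a min(t,k)-match. For a quantifier Q, let t·Q be t+1 if Q_{t+1} = Q, and t otherwise.

**Lemma 3:** Let f be a t-match.

1. If t·∃ < m and a ∈ A, then f extends to a (t·∃)-match defined at a.
2. If t·∀ < m and b ∈ B, then f extends to a (t·∀)-match with b in its range.

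*Proof of lemma:* For (1), we may assume that a lies in G_1 and outside the domain X of f. Let α be the labelling that Y = X ∪ {a} inherits from G_1. Let β be the labelling of X pulled back from G_0. We extend β to Y.

Call a chain C of size j that contains a *blocked* if Q_j = ∃, a is in the tail of C, and β(C−a) = 0. For chains containing a, set

> β(C) = 0 if C is blocked, and β(C) = α(C) otherwise.

Then β ≤ α everywhere. Suppose they differ at a new chain C of size j. Then C is blocked and α(C) = 1. Rule (a) gives α(C−a) = 1, whereas β(C−a) = 0. Since f is a t-match, j−1 ≤ t. Since also Q_j = ∃, we have j ≤ t·∃. Thus α and β agree on all chains of size greater than t·∃. In particular β satisfies (b).

To check (a), let C be a new chain of size j, and let D be a parent of C.

*Case 1: Q_j = ∀ and β(C) = 0.* C is not blocked, so α(C) = 0. Hence α(D) = 0, and so β(D) = 0.

*Case 2: Q_j = ∃ and β(C) = 1.* Then C is not blocked, and α(C) = α(D) = 1. If D = C−a, then a is in the tail of C, so β(D) = 1 because C is not blocked. Otherwise D = C−c with c ≠ a, and we must show that D is not blocked. Suppose it is. Then Q_{j−1} = ∃, and a is in the tail of D. By (∗), a is in the tail of C, so β(C−a) = 1. By (∗) again, c is in the tail of C−a, so D−a is a parent of C−a. Rule (a) in X gives β(D−a) = 1, contrary to the supposition.

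So β is a labelling of Y. The extension property embeds (Y,β) in G_0 by a map extending f, and this is the required match.

For (2), interchange ∀ with ∃ and 0 with 1. This turns labellings for q into labellings for q°, exchanges the roles of the two graphs, and turns the inverse of a t-match into a t-match. Now apply (1). □

**Lemma 4:** Let f be a t-match, and let φ be a prenex formula with prefix p, where q_{>t} ⪯ p fails. If g assigns the free variables of φ to points at which f is defined, then A ⊨ φ[g] implies B ⊨ φ[f∘g].

*Proof of lemma:* We use induction on the length of p. Quantifier-free formulas are preserved by isomorphisms of substructures. Let φ = Qxφ′ and p = Qp′, and put t′ = t·Q. Then q_{>t′} ⪯ p′ fails. In particular q_{>t′} is nonempty, so t′ < m.

If Q = ∃, use Lemma 3(1) to extend f to a witness in A. If Q = ∀, use Lemma 3(2) to put an arbitrary element of B in its range. In either case, apply the induction hypothesis to φ′ and the resulting t′-match. □

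Say that finite assignments g and h are *t-matched* if h = f∘g for some t-match f defined on the range of g.

**Lemma 5:** Let g and h be t-matched.

1. If no word q_{≤i}∃ with i ≤ t is an E-reduct of q, then (A,g) ≤_0 (B,h).
2. If no word q_{≤i}∀ with i ≤ t is an E-reduct of q, then (B,h) ≤_0 (A,g).

*Proof of lemma:* Let φ ∈ E have prefix p and exactly k free variables, all in the domain of g. Then L[k,p] ⊆ E. Put i = min(t,k). Restricting the match to the values of these variables gives an i-match.

Under the hypothesis of (1), q_{>i} ⪯ p fails, since otherwise L[i,q_{>i}] ⊆ E and q_{≤i}∃ would be a reduct. So Lemma 4 carries φ from A to B. Under the hypothesis of (2), q_{>i} ⪯ p° fails for the corresponding reason. So Lemma 4 carries the prenex negation of φ from A to B. □

*Completion of the proof of Theorem 2:* Suppose that no E-reduct of q is a Σ_r word. Repeating the last letter of q yields a reduct, so q is not a Σ_r word either. Let t_0 = 0. For 1 ≤ j ≤ r, let t_j be the length of the longest initial segment of q that is a Σ_j word. Then t_0 ≤ … ≤ t_r < m. By maximality, t_j·∃ = t_j for odd j, and t_j·∀ = t_j for even j ≥ 2.

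We prove the following for j = r, r−1, …, 1.

> If g and h are t_{j−1}-matched, then (A,g) ≤_{r−j+1} (B,h) for odd j, and (B,h) ≤_{r−j+1} (A,g) for even j.

Let j be odd, and let g′ ⊇ g be finite. The pair g, h is t_j-matched. Repeated use of Lemma 3(1) gives h′ ⊇ h such that g′ and h′ are t_j-matched. Each word q_{≤i}∃ with i ≤ t_j is a Σ_j word, and hence is not a reduct. By Lemma 5(1), (A,g′) ≤_0 (B,h′). If j < r, the statement for j+1 gives (B,h′) ≤_{r−j} (A,g′). These are the two conditions required. For even j, begin with h′ ⊇ h and use the second parts of Lemmas 3 and 5.

At j = 1 we obtain (A,∅) ≤_r (B,∅). By Lemmas 1 and 2, s_q is not Σ⁰_r over {A,B}.

If no reduct is a Π_r word, define t_j using Π_j words. The same argument, with odd and even exchanged, gives (B,∅) ≤_r (A,∅). So ¬s_q is not Σ⁰_r, and s_q is not Π⁰_r, over {A,B}. □

The two bounds combine to give the main result.

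**Theorem 3 (the AE prefix theorem):** Let L be polyadic, let E be an evidence class, and let H be a prefix class. The following are equivalent.

1. AE(E,H).
2. Whenever L[j,q] ⊆ H, there is some L[k,p] ⊆ E such that ∀^j q ⪯ ∃^k p or ∀^j q ⪯ ∀^k p°.
3. The universal closure of each member of H is verifiable with certainty or refutable with certainty over all worlds.

If these conditions fail, there are one hypothesis in H and two worlds over which no method decides it in the limit. This includes randomized methods required only to succeed with probability greater than 1/2.

*Proof of Theorem 3:* Assume (2). Let L[j,q] ⊆ H and put w = ∀^j q, so that the closures of members of L[j,q] lie in L[0,w]. If w ⪯ ∃^k p, then w = ∃^i v for some i ≤ k and v ⪯ p. So ∃^{i+1} is a reduct of w. Dually, the other alternative gives a reduct ∀^{i+1}. Theorem 1 yields (3), and (3) yields (1) by L1 and L2.

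Now suppose that (2) fails for L[j,q] ⊆ H. Then w = ∀^j q is nonempty, and s_w is the closure of a member of H. Suppose s_w is decidable in the limit over its two worlds. By L2 and Theorem 2, w has both a Σ_2 reduct and a Π_2 reduct.

A reduct of length greater than one begins with the first letter of w. So if w begins with ∃, its Π_2 reduct has just one block. If w begins with ∀, its Σ_2 reduct has just one block. But a reduct ∃^{i+1} means that w = ∃^i v with L[i,v] ⊆ E, and a reduct ∀^{i+1} means that w = ∀^i v with L[i,v°] ⊆ E. Either contradicts the failure of (2). So (1) fails by L1, and L3 gives the final assertion. □

Call q *learnable from E* if AE(E,L[0,q]). The *rank* of q is the least r ≥ 1 such that each sentence in L[0,q] is Σ⁰_r or Π⁰_r over all worlds. For polyadic L, Theorems 1 and 2 show that the rank is the least number of blocks in a reduct. Here are some consequences for such languages.

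**Free variables.** Let n ≥ 1. Let E consist of the quantifier-free formulas and the prenex Π_n formulas with at most k free variables.

- **Cor. 3.1:** q is learnable iff it has at most n blocks, or has n+1 blocks of which the first has length at most k.
- **Cor. 3.2:** Suppose q has r > n blocks, and i letters precede its last n blocks. Its rank is r−n if k ≥ i, and r if k < i.

**Quantifiers.**

- **Cor. 3.3:** q is learnable from the prenex formulas with at most d quantifiers iff at most d letters follow its first block.
- **Cor. 3.4:** ∀^{d+1}∃^{d+1} is not learnable from the prenex formulas with at most d universal quantifiers, although these have arbitrarily many existential quantifiers and free variables.

*Proof:* Corollaries 3.1, 3.3 and 3.4 are instances of condition (2). For Corollary 3.2, a cut uv with v nonempty can give a reduct only if the length of u is at least i and at most k. So if k < i, the only reducts are q∃ and q∀. If k ≥ i, the cut after i letters gives a reduct with r−n blocks, and no reduct has fewer. □

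### 6.1. Discussion

Kelly and Glymour's theorist waits for counterexamples, and they suggested that a sharp lower bound would show counterexamples to be indispensable. Theorem 3 confirms this for every prefix class, once verifying instances are admitted alongside refuting ones. An individual sentence may call for a subtler method. But if a whole class can be identified, each of its sentences can be decided with one mind change.

Corollaries 3.1 and 3.2 show exactly how their upper bound depends on free variables. In Corollary 3.1, each free variable in the data pays for one quantifier in the leading block of the hypothesis. In Corollary 3.2, a shortfall of one variable forfeits the entire gain of n levels. The case k = 0 answers the question about closed data for unrestricted problems: for prefixes with more than n blocks, closed Π_n laws leave the worst-case difficulty where quantifier-free data left it.

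The closed world assumption discussed in [10] supplies data with one universal quantifier. It is used there to test the necessity half of a definition of "arch", which has prefix ∀∃∃∃. By Corollary 3.3, one-quantifier data do not suffice for that prefix in general. The method draws on a further promise, that the parts of each object can be exhaustively listed.

## 7. Restricted Vocabularies

Theorem 3 requires a symbol with two arguments. One might suspect that unary functions and identity could simulate such a symbol. In fact the theorem fails for every language it does not cover.

**Theorem 4:** Let L be monadic. Let E consist of the quantifier-free formulas and the prenex universal formulas with at most two free variables. Then for every a, each sentence with prefix ∃^a∀ is verifiable with certainty over all worlds. Hence AE(E,L[0,∃∃∃∀]) holds, although condition (2) of Theorem 3 fails.

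The task is to certify a universal statement about many parameters using universal statements about at most two. Equations with the parameters can be replaced by equations with a single witness. Inequations are handled by a counting argument, which uses the familiar rank method for set-pair inequalities.

*Proof:* Condition (2) fails because ∃∃∃∀ is a subword of none of ∃^k, ∀^k, ∃²∀^d and ∀²∃^d. For the first assertion, it suffices to show that whenever the sentence is true, finitely many data entail it. The sequences having an initial segment that entails it then form the required open set.

Substitute variables naming the existential witnesses. We have M ⊨ ∀zφ[γ], with φ quantifier-free, and we seek finitely many data entailing ∀zφ. We may treat the clauses of a conjunctive normal form separately. An atom containing z and another variable must be an equation. So we may assume the formula is

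> κ ∨ ∀z[δ(z) & α_1(z)=u_1 & … & α_l(z)=u_l → β_1(z)=v_1 ∨ … ∨ β_n(z)=v_n].

Here κ is quantifier-free and omits z, and δ is quantifier-free with no variable but z. The α's and β's are terms in z. Each u and v is a term in one other variable. Bound variables will be renamed as needed.

If κ is true, it is the datum we want. If nothing satisfies δ, use ∀z¬δ. Otherwise let Z_i(z) be δ conjoined with the first i equations of the antecedent. Choose the greatest i ≤ l such that some element of M satisfies Z_i, and let y name such an element. Include the datum Z_i(y). Given this datum, Z_i(z) is equivalent to

> Z(y,z): δ(z) & α_1(z)=α_1(y) & … & α_i(z)=α_i(y).

If i < l, we finish by adding ∀z¬[Z(y,z) & α_{i+1}(z)=u_{i+1}], which is true and has at most two free variables.

Suppose i = l. Then n ≥ 1, since the displayed disjunction is true and κ is false. Let # be an object outside M. A tuple (d_1,…,d_n) from M ∪ {#} *covers* c if β_j(c) = d_j for some j. Call c_1,…,c_N *independent* if for each h ≤ N some tuple covers c_1,…,c_{h−1} but not c_h.

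In such a tuple, any d_j that is not among β_j(c_1),…,β_j(c_{h−1}) can be replaced by #. So independence depends only on the equalities among the values of the β's. It is therefore expressed, uniformly in all structures, by a quantifier-free formula I_N.

An independent sequence has length at most 2^n. To see this, identify M ∪ {#} with a set of rationals, and let d^h be the tuple chosen for h. The N × N matrix with (h,e) entry

> ∏_{j=1}^{n} (β_j(c_e) − d^h_j)

is triangular with nonzero diagonal, so it has rank N. Expanding the product writes it as a sum of 2^n matrices of rank at most one.

Choose a longest independent sequence of elements satisfying Z(y,·), and name them y_1,…,y_N. Add the quantifier-free data saying that each satisfies Z(y,·), that they are independent, and that (v_1,…,v_n) covers each of them. Add also the true datum

> ∀z_1…∀z_{N+1} ¬[Z(y,z_1) & … & Z(y,z_{N+1}) & I_{N+1}(z_1,…,z_{N+1})],

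which has at most one free variable. In any structure satisfying these data, an element of Z(y,·) not covered by (v_1,…,v_n) would lengthen the independent sequence. So there is no such element, and the data entail our formula. □

## 8. Open Questions

Theorem 4 shows that monadic languages need a different test, but does not supply one. What is the test when the language has identity and unary function symbols? Does it depend on how many function symbols there are?

We have assumed that all quantifier-free facts eventually appear. If even these are limited in their number of free variables, a relation of large arity may be partly hidden. We do not know the classification in that case.

Our two worlds are infinite. Over finite worlds, with identity and a finite vocabulary, every sentence is decidable in the limit. One may still ask whether condition (2) characterizes the classes in which each hypothesis can be decided with a bounded number of mind changes.

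## 9. Conclusion

The AE hierarchy theorem compares data and theories by their quantifier alternations. In polyadic languages the comparison can be made exact down to the last quantifier and the last free variable. Theorems 1 and 2 calculate the difficulty of every prefix relative to every evidence class. Theorem 3 reduces the possibility of discovery to a comparison of words, and Theorem 4 shows that the polyadic languages are precisely those in which this comparison gives the right answer.
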